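\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\uE}{\overline{E}}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\overline{\sigma}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\posi}{posi}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}

\title[A central limit theorem for credal nets]{A central limit theorem for credal nets under epistemic irrelevance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the graph of a credal net under epistemic irrelevance affects a normalised sum of local gambles with mean zero and imprecise variance. We prove a central limit theorem for graphs whose precedence relation is asymptotically an interval order. The limit is the value of a control problem in which variances must be committed in advance. For arbitrary graphs, we show that the limit is an envelope of normal laws exactly when almost no pairs of nodes are comparable, and that it is Peng's G-normal law exactly when almost all pairs are. Beyond interval orders the picture changes: deleting a vanishing fraction of the precedence relations can alter the asymptotics, because it destroys the violation of a Bell inequality.
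\end{abstract}

\maketitle

\section{Introduction}

In Ref.~\cite{debock2012}, De Bock and de Cooman construct the most conservative joint of a credal net under epistemic irrelevance. In this joint, unlike that of a Bayesian net, an edge can matter even if no local model varies along it, because it removes irrelevance assessments. We ask how much of this dependence on the graph survives in the central limit.

The laws of large numbers in Refs.~\cite{cooman2008,cozman2010} apply along any topological order, and therefore do not distinguish between graphs. Central limit theory is available for two extreme graphs. A chain falls under Peng's theorem and its martingale version~\cite{peng2019,dns2012}. Later work on imprecise means~\cite{chen2022} and on rates of convergence~\cite{krylov2020,song2026} also assumes a total order. A graph without edges leads to conditionally centred random fields, whose Gaussian behaviour is classical~\cite{nahapetian1992,comets1998}. We claim no novelty for these two graphs. Our subject is everything in between, where we know of no earlier results. The main statements are Theorems~\ref{theo:clt}, \ref{theo:extremes} and~\ref{theo:stability}, and all proofs are in Appendix~\ref{sec:app}.

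\section{Credal nets under epistemic irrelevance}

\subsection{Directed acyclic graphs.}
We use $G$ both for a directed acyclic graph and for its set of $n$ nodes. We write $u\sqsubset s$ if there is a directed path of positive length from $u$ to $s$. A node $s$ has parents $P(s)$, ancestors $A(s)\coloneqq\{u:u\sqsubset s\}$, descendants $D(s)\coloneqq\{u:s\sqsubset u\}$ and non-parent non-descendants $N(s)\coloneqq G\setminus(P(s)\cup\{s\}\cup D(s))$. A set $U\subseteq G$ is \emph{ancestral} if $A(s)\subseteq U$ for all $s\in U$.

Let $[k]\coloneqq\{1,\dots,k\}$, with $[0]=\emptyset$. A \emph{numbering} identifies $G$ with $[n]$. It is \emph{topological} if $A(s)\subseteq[s-1]$ for all $s$.

\subsection{Local models and their joint.}
A gamble is a real function on a finite set. A set $\D$ of desirable gambles is \emph{coherent} if it is a convex cone that contains every non-zero $f\geq0$ and no $f\leq0$. Its \emph{credal set} $\K$ consists of the mass functions $p$ with $E_p(f)\geq0$ for all $f\in\D$. Its \emph{upper expectation} is
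\[
\uE(f)\coloneqq\inf\{c\in\mathbb{R}:c-f\in\D\}=\max_{p\in\K}E_p(f);
\]
see Ref.~\cite{walley1991} for the equality.

Every node $s$ carries a variable $X_s$ with values in a finite set $\X_s$. For every value $x_{P(s)}$ of its parents it has a coherent local model $\D_{s\rfloor x_{P(s)}}$, with credal set $\K_{s\rfloor x_{P(s)}}$. The main theorem of Ref.~\cite{debock2012} states that the positive hull
\[
\D_G\coloneqq\posi\big\{\mathbb{I}_{\{x_{P(s)\cup N(s)}\}}f:\ s\in G,\ x_{P(s)\cup N(s)}\in\X_{P(s)\cup N(s)},\ f\in\D_{s\rfloor x_{P(s)}}\big\}
\]
is the smallest coherent joint that has these local models and makes each $X_{N(s)}$ epistemically irrelevant to $X_s$ given $X_{P(s)}$. We denote its upper expectation by $\uE_G$ and its credal set by $\K_G$. The formula for $\D_G$ shows at once that $p\in\K_G$ if and only if
\begin{equation}\label{eq:credal}
p(X_s=\cdot\mid x_{P(s)\cup N(s)})\in\K_{s\rfloor x_{P(s)}}
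\end{equation}
for all $s$ and all $x_{P(s)\cup N(s)}$ of positive probability; see also Ref.~\cite{debock2017}.

\subsection{Centred nets.}
Fix constants $0<\ls<\us\leq L$ and let $\delta\coloneqq\us^2-\ls^2$. A \emph{centred net} is a credal net together with a gamble $\xi_s$ on $\X_{\{s\}\cup P(s)}$ for each node $s$, such that for every $x_{P(s)}$:
\begin{enumerate}[label=\upshape C\arabic*.,ref=\upshape C\arabic*,leftmargin=*]
\item\label{C1} $|\xi_s|\leq L$;
\item\label{C2} $E_q(\xi_s(\cdot,x_{P(s)}))=0$ for all $q\in\K_{s\rfloor x_{P(s)}}$;
\item\label{C3} $\{E_q(\xi_s(\cdot,x_{P(s)})^2):q\in\K_{s\rfloor x_{P(s)}}\}=[\ls^2,\us^2]$.
\end{enumerate}
The local models are otherwise arbitrary. For $I\subseteq G$ we let
\[
S_I\coloneqq\frac1{\sqrt n}\sum_{s\in I}\xi_s,\qquad S\coloneqq S_G.
\]
We study $\uE_G(\varphi(S))$ for \emph{test functions} $\varphi$, by which we mean continuous real functions of at most polynomial growth.

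Every graph carries a centred net. In the \emph{coin model}, $X_s=(\epsilon_s,\tau_s)$ consists of a sign $\epsilon_s\in\{-1,1\}$ and a scale $\tau_s\in\{\ls,\us\}$, and $\xi_s=\epsilon_s\tau_s$. Whatever the parents' values, $f$ is desirable if $f(1,\cdot)+f(-1,\cdot)$ is non-negative and non-zero. So nothing is known about the scale, and the sign is fair given the scale.

From now on, $(G_n)$ is a sequence of centred nets with the same constants $\ls,\us,L$. The net $G_n$ has $n$ nodes, and $n$ runs through an infinite set of integers.

\section{The shape of a large net}

\subsection{Profiles.}
Let $\Delta\coloneqq\{(\ell,r):0\leq\ell\leq r\leq1\}$. A probability measure $\mu$ on $\Delta$ is a \emph{profile} of $(G_n)$ if each $G_n$ has a topological numbering and integers $0\leq\ell_s<s$ such that:
\begin{enumerate}[label=\upshape P\arabic*.,ref=\upshape P\arabic*,leftmargin=*]
\item\label{P1} the errors $e_s\coloneqq|A(s)\mathbin{\triangle}[\ell_s]|$ satisfy $\sum_se_s=o(n^2)$;
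\item\label{P2} the empirical distribution of the points $z_s\coloneqq(\ell_s/n,s/n)$ converges weakly to $\mu$.
\end{enumerate}
The second marginal of a profile is uniform on $[0,1]$. A point $(\ell,r)$ stands for a node that occurs at time $r$ and whose ancestors are the nodes up to time $\ell$.

For $d\in[0,1]$, the \emph{delay profile} $\mu_d$ is the law of $((r-d)^+,r)$ for uniform $r$. Chains have profile $\mu_0$, and rooted trees of depth $o(n)$ have profile $\mu_1$. A net of $k$ equal layers, each fully connected to the next, has the profile given by $\ell=\lfloor kr\rfloor/k$. The graph of a hidden Markov model, with its leaves numbered last, has $\ell=r$ for $r\leq1/2$ and $\ell=r-1/2$ for $r>1/2$.

\subsection{Interval orders.}
The existence of a profile can be read off from subgraphs on four nodes. Let
\[
\kappa(G)\coloneqq n^{-4}\,\big|\{(u,s,u',s'):u\sqsubset s,\ u'\sqsubset s',\ u\not\sqsubset s',\ u'\not\sqsubset s\}\big|.
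\]
Such a quadruple consists of two unrelated chains of two nodes. The orders without one are the \emph{interval orders}~\cite{fishburn1970}. Describing their limits by measures on $\Delta$ is an idea of Janson~\cite{janson2012}. We need the following elementary version.

\begin{proposition}\label{prop:profile}
We have $\kappa(G_n)\to0$ if and only if every subsequence of $(G_n)$ has a further subsequence with a profile.
\end{proposition}

\section{Constructing the limit}

\subsection{Defining properties of the limit.}
Consider a profile $\mu$. Let $(M_t)_{t\in[0,1]}$ be a continuous martingale with $M_0=0$, for some complete right-continuous filtration $(\F_t)$. We call $M$ a \emph{$\mu$-martingale} if there is a random measure $\nu$ on $\Delta$ with three properties. The first says that $\nu$ gives each node an admissible variance:
\begin{enumerate}[label=\upshape M1.,ref=\upshape M1]
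\item\label{M1} $\ls^2\mu\leq\nu\leq\us^2\mu$.
\end{enumerate}
The second says that the variance of the node $(\ell,r)$ is spent at time $r$:
\begin{enumerate}[label=\upshape M2.,ref=\upshape M2]
\item\label{M2} the quadratic variation of $M$ is $\langle M\rangle_t=\nu\{r\leq t\}$.
\end{enumerate}
The third says that it has already been chosen at time $\ell$:
\begin{enumerate}[label=\upshape M3.,ref=\upshape M3]
\item\label{M3} for every $t$, the restriction of $\nu$ to $\{\ell\leq t\}$ is $\F_t$-measurable.
\end{enumerate}
Our candidate for the limit is
\[
\uE_\mu(\varphi)\coloneqq\sup\{E(\varphi(M_1)):M\text{ is a $\mu$-martingale}\}.
\]

\subsection{The central limit theorem.}
Requirement~\ref{M3} has no exact counterpart in a finite net. By Eq.~\eqref{eq:credal}, the conditional variance of $\xi_s$ may depend on all the non-descendants of $s$, and not just on its ancestors. The first step is to show that this extra freedom disappears in the limit.

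\begin{proposition}\label{prop:upper}
If $(G_n)$ has profile $\mu$, then $\limsup_n\uE_{G_n}(\varphi(S))\leq\uE_\mu(\varphi)$ for every test function $\varphi$.
\end{proposition}

\noindent
The second step is to imitate any $\mu$-martingale inside the net. This works under a weaker hypothesis, which will be useful in Section~\ref{sec:beyond}.

\begin{proposition}\label{prop:lower}
If \ref{P1} and~\ref{P2} hold for some numberings, topological or not, then $\liminf_n\uE_{G_n}(\varphi(S))\geq\uE_\mu(\varphi)$ for every test function $\varphi$.
\end{proposition}

\noindent
The plan of using weak limits for one bound and simple controls for the other is that of Ref.~\cite{dns2012} for total orders. What is new is \ref{M3}. We obtain it by writing a moment of $\nu$ as an average over tuples of nodes, and conditioning each term on its own ancestral set. Together, the two propositions give our main result.

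\begin{theorem}\label{theo:clt}
If a sequence $(G_n)$ of centred nets has profile $\mu$, then
\[
\lim_n\uE_{G_n}(\varphi(S))=\uE_\mu(\varphi)\quad\text{for every test function $\varphi$.}
\]
In particular, the limit depends on the local models only through $\ls$ and $\us$.
\end{theorem}

\section{How the limit depends on the graph}

\subsection{The two extreme limits.}
For the profile $\mu_1$, the measure $\nu$ is $\F_0$-measurable, so $M_1$ is normal conditional on $\F_0$. With $Z$ standard normal, we find the \emph{normal envelope}
\[
\uE_{\mu_1}(\varphi)=\max_{\ls\leq\sigma\leq\us}E(\varphi(\sigma Z)).
\]
For $\mu_0$, requirement~\ref{M3} follows from~\ref{M2}. So $\uE_{\mu_0}$ is a supremum over all continuous martingales with $\ls^2\leq d\langle M\rangle_t/dt\leq\us^2$, which is Peng's \emph{G-normal} upper expectation~\cite{denis2011,dns2012}.

Both domains of attraction are determined by the fraction of comparable pairs,
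\[
\rho(G)\coloneqq\binom n2^{-1}\sum_{s\in G}|A(s)|.
\]
The next theorem does not assume that a profile exists.

\begin{theorem}\label{theo:extremes}
For any sequence $(G_n)$ of centred nets and any test function $\varphi$, all limit points of $\uE_{G_n}(\varphi(S))$ lie in $[\uE_{\mu_1}(\varphi),\uE_{\mu_0}(\varphi)]$. Moreover:
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item $\uE_{G_n}(\varphi(S))\to\uE_{\mu_1}(\varphi)$ for all test functions if and only if $\rho(G_n)\to0$;
\item $\uE_{G_n}(\varphi(S))\to\uE_{\mu_0}(\varphi)$ for all test functions if and only if $\rho(G_n)\to1$.
\end{enumerate}
\end{theorem}

\noindent
For instance, a square grid with edges pointing up and to the right has $\rho\to1/2$, and therefore obeys neither limit law.

\subsection{Random graphs.}
Reachability in a random acyclic graph has a threshold at edge probability $(\log n)/n$; see Refs.~\cite{pittel2001,brightwell2010}. Theorem~\ref{theo:clt} turns this into a phase transition for the joint.

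\begin{corollary}\label{cor:random}
Fix $c>0$ and let $d\coloneqq\min\{1,1/c\}$. Draw each edge $u\to s$ with $1\leq u<s\leq n$ independently with probability $c(\log n)/n$, and let $G_n$ be any centred net on the resulting graph. Then $\uE_{G_n}(\varphi(S))\to\uE_{\mu_d}(\varphi)$ in probability for every test function $\varphi$. For $c\leq2$, in particular,
\[
\uE_{G_n}(S^3)\to\sqrt{2/\pi}\;\us\,(\us^2-\ls^2)\,(1-d)^{3/2}.
\]
\end{corollary}

\noindent
So the limit is the normal envelope for $c\leq1$. For $c>1$ we have $\rho\to(1-d)^2\in(0,1)$, and the limit is neither of the two extremes.

\subsection{Beyond interval orders.}\label{sec:beyond}
Call two sequences $(G_n)$ and $(G_n')$ of centred nets on the same nodes \emph{close} if their relations $\sqsubset$ differ in $o(n^2)$ pairs. Close sequences cannot be told apart by limits of partial orders in the sense of Ref.~\cite{janson2011}. One might hope to extend Theorem~\ref{theo:clt} to all such limits. This fails already for the graph obtained by blowing up the quadruple in the definition of $\kappa$.

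\begin{theorem}\label{theo:stability}\leavevmode
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item If $\kappa(G_n)\to0$ and $(G_n')$ is close to $(G_n)$, then $\uE_{G_n}(\varphi(S))-\uE_{G_n'}(\varphi(S))\to0$ for every test function $\varphi$.
\item Let $G_n$ consist of four sets $R_1,R_2,T_1,T_2$ of $n/4$ nodes, with all edges from $R_1$ to $T_1$ and from $R_2$ to $T_2$, and with the coin model. There are a $\lambda>0$ and, along an infinite set of $n$, a close sequence $(G_n')$, obtained by deleting $o(n^2)$ edges, such that
\[
\limsup_n\uE_{G_n'}(\cos\lambda S)<\liminf_n\uE_{G_n}(\cos\lambda S).
\]
\end{enumerate}
\end{theorem}

\noindent
In (ii), Eq.~\eqref{eq:credal} lets the two halves of $G_n$ be correlated like the no-signalling box of Popescu and Rohrlich~\cite{popescu1994}. After the deletions, different nodes of $T_1$ see slightly different parts of $R_1$, and act as many observers who share one side of the box. That shareable no-signalling correlations are classical is a known principle~\cite{masanes2006}. Our proof establishes the approximate form of it that is needed here.

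\section{Conclusions}

For centred nets that are asymptotically interval orders, the central limit sees only two things about a node: when its variance has to be chosen, and when it is spent. The normal envelope and the G-normal law are the two ends of the resulting family, and we have found their exact domains of attraction among all graphs. We have not treated imprecise means, the case $\ls=0$ or rates of convergence. Nor have we identified the limit when $\kappa$ stays positive. Theorem~\ref{theo:stability} shows that a general answer there needs finer information than the limit of the partial order.

\appendix
\section{Proofs of important results}\label{sec:app}

We write $E$ for $E_p$ when $p$ is clear from the context. Constants in $O(\cdot)$ do not depend on $n$, on the net or on $p$.

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
The relation $u\leq\ell_s$ admits no quadruple of the kind counted by $\kappa$. Hence $\kappa\leq4n^{-2}\sum_se_s$, which proves the `if' part.

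For the converse, number the nodes by non-increasing $|D(s)|$. This numbering is topological. Let $\ell_s\coloneqq|A(s)|$, so that $[\ell_s]\setminus A(s)$ and $A(s)\setminus[\ell_s]$ both have $e_s/2$ elements. If $u$ is in the first set and $u'$ in the second, then $u<u'$ and $s\in D(u')\setminus D(u)$. Therefore $\sum_{u<u'}|D(u')\setminus D(u)|\geq\sum_se_s^2/4$. Since $|D(u)\setminus D(u')|\geq|D(u')\setminus D(u)|$ for $u<u'$, two applications of the Cauchy--Schwarz inequality give
\[
n^4\kappa\geq\sum_{u<u'}|D(u')\setminus D(u)|^2\geq\frac1{16n^2}\Big(\sum_se_s^2\Big)^2\geq\frac1{16n^4}\Big(\sum_se_s\Big)^4.
\]
This proves~\ref{P1}. As $\Delta$ is compact, every subsequence has a further subsequence that satisfies~\ref{P2}.
\end{proof}

The remaining proofs use two lemmas about centred nets.

\begin{lemma}\label{lem:moments}
There are positive constants $c_0$ and $C_k$, depending only on $\ls$, $L$ and $k$, such that for all $p\in\K_G$, all ancestral $U$, all $I\subseteq G\setminus U$ and all $k\geq1$,
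\[
E(S_I\mid X_U)=0,\quad E(|S_I|^k\mid X_U)\leq C_k\Big(\frac{|I|}n\Big)^{k/2},\quad E(|S_I|\mid X_U)\geq c_0\Big(\frac{|I|}n\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Take a topological numbering. For $s\notin U$ we have $U\cup[s-1]\subseteq P(s)\cup N(s)$. By Eq.~\eqref{eq:credal}, \ref{C2} and~\ref{C3}, the gamble $\xi_s$ then has mean zero and variance in $[\ls^2,\us^2]$, conditional on $X_{U\cup[s-1]}$. So, given $X_U$, the $\xi_s$ with $s\in I$ are martingale differences bounded by $L$. This gives the first claim, and the second follows from the Azuma--Hoeffding inequality. For the third, H\"older's inequality gives
\[
\ls^2|I|/n\leq E(S_I^2\mid X_U)\leq E(|S_I|\mid X_U)^{2/3}E(S_I^4\mid X_U)^{1/3}.\qedhere
\]
\end{proof}

With $U=\emptyset$, the lemma bounds all moments of all $S_I$. Convergence in law of $S$ therefore implies convergence of $E(\varphi(S))$ for every test function.

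\begin{lemma}\label{lem:feedback}
For any functions $v_s\colon\X_{A(s)}\to[\ls^2,\us^2]$ there is a $p\in\K_G$ such that $E(\xi_s^2\mid X_{P(s)\cup N(s)})=v_s(X_{A(s)})$ for all $s$.
\end{lemma}

\begin{proof}
By~\ref{C3}, we can choose $q_s(\cdot\mid x_{A(s)})\in\K_{s\rfloor x_{P(s)}}$ under which $\xi_s$ has variance $v_s(x_{A(s)})$. The product $p$ of these is a Bayesian net on the transitive closure of $G$. There, each node has the same non-descendants as in $G$. So the local Markov property gives $p(X_s=\cdot\mid x_{P(s)\cup N(s)})=q_s(\cdot\mid x_{A(s)})$, and Eq.~\eqref{eq:credal} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose maximisers $p_n\in\K_{G_n}$ and a subsequence along which the limit superior is attained. Let $M^n$ be the polygonal path with $M^n_{k/n}=S_{[k]}$. Let $\nu_n$ be the random measure on $\Delta$ with mass $\xi_s^2/n$ at $z_s$. The paths are tight by Lemma~\ref{lem:moments} with $k=4$ and Kolmogorov's criterion, and $\nu_n(\Delta)\leq L^2$. We may therefore assume that $(M^n,\nu_n)$ converges in law to some $(M,\nu)$. It suffices to show that $M$ is a $\mu$-martingale.

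\emph{Requirement~\ref{M1}.} For continuous $f\geq0$, the difference
\[
\nu_n(f)-\frac1n\sum_sf(z_s)E(\xi_s^2\mid X_{[s-1]})
\]
is a sum of martingale differences, with variance $O(1/n)$. By~\ref{P2}, $\ls^2\mu(f)\leq\nu(f)\leq\us^2\mu(f)$ almost surely. Now use a countable dense set of such $f$.

\emph{Requirement~\ref{M2}.} Let $V_t\coloneqq\nu\{r\leq t\}$. By~\ref{M1}, $\nu$ gives no mass to the lines $\{r=t\}$. So $V$ is continuous, and $\nu_n\{r\leq t\}$ converges to $V_t$ jointly with $M^n$, at any finite set of times. Both $S_{[k]}$ and $S_{[k]}^2-\nu_n\{r\leq k/n\}$ are martingales in $k$, with bounded moments of all orders. Hence $M$ and $M^2-V$ are martingales for the filtration generated by $(M,V)$, and $V=\langle M\rangle$. As a limit of sums of squared increments, the quadratic variation is the same for every filtration in which $M$ is a martingale.

\emph{Requirement~\ref{M3}.} Let $\F_t^0$ be generated by the path of $M$ up to time $t$ and by the variables $\nu(f)$, where $f$ is continuous and vanishes on $\{\ell\geq t\}$. We claim that $M$ is a martingale for this filtration.

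Fix $t<t'$, functions $f_1,\dots,f_m$ of this kind, and a bounded continuous function $g$ of finitely many $M_{t''}$ with $t''\leq t$. Let $g_n$ be the same function of the corresponding $S_{[\lfloor nt''\rfloor]}$. Put $k\coloneqq\lfloor nt\rfloor$ and $I\coloneqq[\lfloor nt'\rfloor]\setminus[k]$. Then
\begin{equation}\label{eq:tuples}
E\Big(S_I\,g_n\prod_{j=1}^m\nu_n(f_j)\Big)=\frac1{n^m}\sum_{s_1,\dots,s_m}\Big(\prod_{j=1}^mf_j(z_{s_j})\Big)E\Big(S_I\,g_n\prod_{j=1}^m\xi_{s_j}^2\Big).
\end{equation}
A tuple contributes only if $\ell_{s_j}\leq k$ for all $j$. For such a tuple, consider the ancestral set
\[
U\coloneqq[k]\cup\bigcup_{j=1}^m\big(A(s_j)\cup\{s_j\}\big),\quad\text{for which}\quad|I\cap U|\leq\sum_{j=1}^m(e_{s_j}+1).
\]
The factor $g_n\prod_j\xi_{s_j}^2$ is a bounded function of $X_U$. By Lemma~\ref{lem:moments}, we may replace $S_I$ by $S_{I\cap U}$ in the last expectation of Eq.~\eqref{eq:tuples}, which is therefore $O(\sqrt{|I\cap U|/n})$. By Jensen's inequality, the whole expression is $O\big((n^{-2}\sum_s(e_s+1))^{1/2}\big)$, and this tends to zero by~\ref{P1}. Hence
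\[
E\Big((M_{t'}-M_t)\,g\prod_{j=1}^m\nu(f_j)\Big)=0.
\]
The variables $g\prod_j\nu(f_j)$ are bounded, are closed under multiplication and generate $\F_t^0$. The claim follows from the monotone class theorem.

Finally, let $\F_t$ be the completion of $\bigcap_{t'>t}\F_{t'}^0$ for $t<1$, and let $\F_1$ be that of $\sigma(M,\nu)$. By continuity, $M$ is still a martingale. The restriction of $\nu$ to $\{\ell<t'\}$ is $\F_{t'}^0$-measurable for every $t'$, so \ref{M3} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a $\mu$-martingale $M$, with measure $\nu$ and underlying probability $\mathbb{P}$. We simplify it in three steps, and then imitate it in the net.

\emph{Step 1: finitely many decisions.} A partition $0=t_0<\dots<t_k=1$ divides $\Delta$, up to a $\mu$-null set, into the cells
\[
C_{ij}\coloneqq\Delta\cap\big([t_i,t_{i+1})\times[t_j,t_{j+1})\big),\qquad0\leq i\leq j<k.
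\]
Let $\bar v_{ij}\coloneqq\nu(C_{ij})/\mu(C_{ij})$, or $\ls^2$ if $\mu(C_{ij})=0$, and let $v_{ij}\coloneqq E(\bar v_{ij}\mid\F_{t_i})$. Take nested partitions $\Pi$ with mesh tending to zero, such that every atom of the first marginal of $\mu$ is eventually a partition point. Write $\bar v^\Pi$ and $v^\Pi$ for the functions that equal $\bar v_{ij}$ and $v_{ij}$ on $C_{ij}$.

By martingale convergence on $(\Delta,\mu)$, the function $v\coloneqq\limsup\bar v^\Pi$ is a density of $\nu$ with respect to $\mu$, and $\bar v^\Pi\to v$ almost everywhere for $\mathbb{P}\otimes\mu$. By~\ref{M3} and right-continuity, $v(\ell,r)$ is $\F_\ell$-measurable. We claim that
\begin{equation}\label{eq:simple}
v^\Pi\to v\quad\text{in }L^2(\mathbb{P}\otimes\mu).
\end{equation}
Let $\ell^\Pi$ be the largest partition point not exceeding $\ell$. For $Y\in L^2(\mathbb{P})$, the map $t\mapsto E(Y\mid\F_t)$ has orthogonal increments, so it is $L^2$-continuous outside a countable set. Since $\ell^\Pi=\ell$ eventually at every atom, it follows that $E(Y\mid\F_{\ell^\Pi})\to E(Y\mid\F_\ell)$ in $L^2$ for $\mu$-almost all $z=(\ell,r)$. By separability, a single null set serves for all $\sigma(\nu)$-measurable $Y$. We may therefore take $Y=v(z)$, and obtain
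\[
\|v^\Pi(z)-v(z)\|_2\leq\|\bar v^\Pi(z)-v(z)\|_2+\|E(v(z)\mid\F_{\ell^\Pi})-v(z)\|_2\to0
\]
for $\mu$-almost all $z$. Bounded convergence gives Eq.~\eqref{eq:simple}.

\emph{Step 2: Gaussian increments.} By~\ref{M1} and~\ref{M2}, $d\langle M\rangle_t=\sigma_t^2\,dt$ for a progressive process $\sigma$ with values in $[\ls,\us]$. By L\'evy's theorem, $W\coloneqq\int\sigma^{-1}dM$ is an $(\F_t)$-Brownian motion. Define
\[
w_j\coloneqq\sum_{i\leq j}\mu(C_{ij})v_{ij},\qquad Z_j\coloneqq\frac{W_{t_{j+1}}-W_{t_j}}{\sqrt{t_{j+1}-t_j}},\qquad Y_j\coloneqq\sqrt{w_j}\,Z_j.
\]
Then $\sum_jY_j=\int_0^1\sigma^\Pi dW$, where the adapted process $\sigma^\Pi$ equals $\sqrt{w_j/(t_{j+1}-t_j)}$ on $[t_j,t_{j+1})$. In $L^1(\mathbb{P}\otimes dt)$, the distance from $(\sigma^\Pi)^2$ to the interval averages of $\sigma^2$ is at most $\|v^\Pi-v\|_1$, and these averages converge to $\sigma^2$. So $\sigma^\Pi\to\sigma$ in $L^2$, and $\sum_jY_j\to M_1$ in $L^2$, with bounded moments of all orders. Given $\varepsilon>0$, we can thus fix a partition with
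\begin{equation}\label{eq:near}
E\Big(\varphi\Big(\sum_jY_j\Big)\Big)>E(\varphi(M_1))-\varepsilon.
\end{equation}

\emph{Step 3: continuous feedback.} The vector $\mathbf{v}_i\coloneqq(v_{ij})_{j\geq i}$ is $\F_{t_i}$-measurable, and $Z_i$ is standard normal and independent of $\F_{t_i}$. By sampling successively from conditional laws, we can reproduce the law of $(\mathbf{v}_0,Z_0,\mathbf{v}_1,Z_1,\dots)$ with each $\mathbf{v}_i$ a Borel function of $Z_0,\dots,Z_{i-1}$ and of a random seed independent of all $Z_j$. By Fubini's theorem, Eq.~\eqref{eq:near} holds for some fixed value of the seed. By dominated convergence, it still holds after we approximate these Borel functions by continuous ones, with coordinates in $[\ls^2,\us^2]$. Since $w_j>0$, induction shows that $Z_j$ is then a continuous function of $Y_0,\dots,Y_j$.

So there are continuous functions $F_{ij}\colon\mathbb{R}^i\to[\ls^2,\us^2]$ such that Eq.~\eqref{eq:near} holds when each $Y_j$, given its predecessors, is centred normal with variance
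\begin{equation}\label{eq:law}
\sum_{i\leq j}\mu(C_{ij})F_{ij}(Y_0,\dots,Y_{i-1}).
\end{equation}

\emph{Step 4: imitation.} Let $B_j\coloneqq\{s:t_j<s/n\leq t_{j+1}\}$. Given $\eta>0$, place $s\in B_j$ in $B_{ij}$, where $i\leq j$ is the largest index with $t_i\leq\ell_s/n+\eta$. For all but countably many $\eta$, \ref{P2} gives
\[
\frac1n\sum_{i'=i}^j|B_{i'j}|\to\mu\{\ell\geq t_i-\eta,\ t_j<r\leq t_{j+1}\}.
\]
As $\eta\downarrow0$, the right-hand side tends to $\sum_{i'=i}^j\mu(C_{i'j})$. We can therefore let $\eta=\eta_n\to0$ so slowly that $|B_{ij}|/n\to\mu(C_{ij})$ for all $i\leq j$. Let $p_n$ be given by Lemma~\ref{lem:feedback} with
\[
v_s\coloneqq F_{ij}(S_{B_0\cap A(s)},\dots,S_{B_{i-1}\cap A(s)})\quad\text{for }s\in B_{ij},
\]
and put $\hat F_{ij}\coloneqq F_{ij}(S_{B_0},\dots,S_{B_{i-1}})$. For $s\in B_{ij}$ and $h<i$ we have $|B_h\setminus A(s)|\leq e_s+n\eta_n$. By Lemma~\ref{lem:moments} and~\ref{P1}, $n^{-1}\sum_{s\in B_{ij}}E|S_{B_h\setminus A(s)}|\to0$. Since the $S_{B_h}$ are tight and $F_{ij}$ is bounded and continuous, it follows that
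\begin{equation}\label{eq:agree}
\frac1n\sum_{s\in B_{ij}}E|v_s-\hat F_{ij}|\to0.
\end{equation}

Now list the nodes in any topological order. The variables $\xi_s/\sqrt{v_s}$ are then bounded martingale differences with conditional variance one. By the martingale central limit theorem and the Cram\'er--Wold device, the sums $\zeta_{ij}\coloneqq n^{-1/2}\sum_{s\in B_{ij}}\xi_s/\sqrt{v_s}$ converge jointly to independent centred normal variables with variances $\mu(C_{ij})$. We claim that
\begin{equation}\label{eq:factor}
S_{B_{ij}}-\hat F_{ij}^{1/2}\zeta_{ij}\to0\quad\text{in probability.}
\end{equation}
If $\mu(C_{ij})=0$, both terms tend to zero. Otherwise, fix $0<\gamma<\mu(C_{ij})$. By Eq.~\eqref{eq:agree}, among the first $\lceil\gamma n\rceil$ listed nodes of $B_{ij}$ there is a node $u$ with $E|v_u-\hat F_{ij}|\to0$. These first nodes contribute $O(\sqrt\gamma)$ in $L^2$ to both $S_{B_{ij}}$ and $\zeta_{ij}$. The contribution of the other nodes to $S_{B_{ij}}-\sqrt{v_u}\,\zeta_{ij}$ is a sum of martingale differences, with second moment
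\[
\frac1n\sum_sE\big((\sqrt{v_s}-\sqrt{v_u})^2\big)\leq\frac1n\sum_{s\in B_{ij}}E|v_s-v_u|\to0.
\]
Letting $\gamma\downarrow0$ proves Eq.~\eqref{eq:factor}.

Every joint limit in law $(Y_j,\zeta_{ij})$ of the block sums $S_{B_j}$ and the $\zeta_{ij}$ therefore satisfies $Y_j=\sum_{i\leq j}F_{ij}(Y_0,\dots,Y_{i-1})^{1/2}\zeta_{ij}$. By induction, $Y_0,\dots,Y_{j-1}$ are functions of the $\zeta_{ij'}$ with $j'<j$. So $Y_j$ is conditionally centred normal with the variance in Eq.~\eqref{eq:law}. Since $S=\sum_jS_{B_j}$, Eq.~\eqref{eq:near} gives $\liminf_nE_{p_n}(\varphi(S))>E(\varphi(M_1))-\varepsilon$. As $M$ and $\varepsilon$ were arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:clt}]
Combine Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{proof}

For Theorem~\ref{theo:extremes} we also need a lower bound on the probability that a sum is small.

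\begin{lemma}\label{lem:ball}
For every $\eta>0$ there is a $c_\eta>0$ such that, for all large $n$, every centred net satisfies $p(|S_I|\leq\eta)\geq c_\eta$ for all $p\in\K_G$ and $I\subseteq G$.
\end{lemma}

\begin{proof}
Let $w(x)\coloneqq((\eta^2-x^2)^+)^3$. Then $w''(x)=(\eta^2-x^2)^+(30x^2-6\eta^2)$ is Lipschitz. It is negative only for $x^2<\eta^2/5$, and hence $w''\geq-10\eta^{-2}w$. Add the terms of $S_I$ in topological order. By Taylor's formula, consecutive partial sums $S'$ and $S''$ satisfy
\[
E(w(S''))\geq\Big(1-\frac{5\us^2}{\eta^2n}\Big)E(w(S'))-O(n^{-3/2}).
\]
So $\eta^6p(|S_I|\leq\eta)\geq E(w(S_I))\geq\eta^6e^{-5\us^2/\eta^2}-O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:extremes}]
Number the nodes topologically. Lemma~\ref{lem:feedback} with constant $v_s=\sigma^2$ and the martingale central limit theorem show that all limit points are at least $\uE_{\mu_1}(\varphi)$. For the upper bound, follow the proof of Proposition~\ref{prop:upper} with $\ell_s=s-1$ and $\mu=\mu_0$. There, \ref{P1} was used only for~\ref{M3}, which now follows from~\ref{M2}. The `if' parts follow from Theorem~\ref{theo:clt}, with $\ell_s=0$ in (i) and $\ell_s=s-1$ in (ii).

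Both `only if' parts rest on the identity
\begin{equation}\label{eq:key}
E(\xi_s^2S_{[s-1]})=E(\xi_s^2S_{A(s)})\quad\text{for all }p\in\K_G,
\end{equation}
which is Lemma~\ref{lem:moments} with $U=A(s)\cup\{s\}$ and $I=[s-1]\setminus A(s)$.

(i) Apply Lemma~\ref{lem:feedback} with $v_s=\us^2$ if $S_{A(s)}>0$ and $v_s=\ls^2$ otherwise. Since $E(S_{A(s)})=0$, the right-hand side of Eq.~\eqref{eq:key} equals $\frac\delta2E|S_{A(s)}|$, which is at least $\frac\delta2c_0|A(s)|/n$ by Lemma~\ref{lem:moments}. Summing the increments of $S_{[s]}^3$ gives
\[
E(S^3)=\frac3n\sum_sE(\xi_s^2S_{[s-1]})+O(n^{-1/2})\geq\frac34\delta c_0\,\rho(G_n)-O(n^{-1/2}).
\]
The normal envelope gives $x^3$ the value zero. So convergence to it forces $\rho(G_n)\to0$.

(ii) We use the self-similar solution of Peng's nonlinear heat equation from Ref.~\cite[Theorem~2]{pengzhou}. Let $a(x)\coloneqq\us^2$ for $x<0$ and $a(x)\coloneqq\ls^2$ for $x\geq0$, and put
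\[
\Psi(x)\coloneqq\int_0^xe^{-y^2/(2a(y))}\,dy,\qquad\psi(t,x)\coloneqq\Psi\big(x/\sqrt{2-t}\big).
\]
The derivatives $\psi_t$, $\psi_x$ and $\psi_{xx}$ are bounded and Lipschitz on $[0,1]\times\mathbb{R}$. Differentiation gives
\begin{equation}\label{eq:pde}
\psi_t+\frac v2\psi_{xx}=-\omega(t,x)\,x\,(v-a(x)),\qquad\omega(t,x)\coloneqq\frac{\Psi'(x/\sqrt{2-t})}{2a(x)(2-t)^{3/2}}>0.
\end{equation}
The equation $dM=\sqrt{a(M)}\,dW$ has a weak solution starting at zero, obtained from a Brownian motion by a time change. By It\^o's formula it satisfies $E(\Psi(M_1))=\psi(0,0)=0$. Hence $\uE_{\mu_0}(\Psi)\geq0$.

Now take any $p\in\K_{G_n}$. Let $v_s\coloneqq E(\xi_s^2\mid X_{[s-1]})$ and $\Lambda_s\coloneqq S_{[s-1]}(v_s-a(S_{[s-1]}))$, so that $0\leq\Lambda_s\leq\delta|S_{[s-1]}|$. Taylor's formula and Eq.~\eqref{eq:pde} give
\begin{equation}\label{eq:loss}
E(\Psi(S))=-\frac1n\sum_sE\Big(\omega\big(\tfrac{s-1}n,S_{[s-1]}\big)\Lambda_s\Big)+O(n^{-1/2}).
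\end{equation}
Any $Y$ with mean zero has $E(Ya(Y))=-\frac\delta2E|Y|$. By Eq.~\eqref{eq:key}, we also have $E(v_sS_{[s-1]})=E(v_sS_{A(s)})\geq E(a(S_{A(s)})S_{A(s)})$. Therefore
\begin{equation}\label{eq:jensen}
E(\Lambda_s)\geq\frac\delta2E\big(|S_{[s-1]}|-|S_{A(s)}|\big).
\end{equation}

Suppose that $\rho(G_n)\not\to1$. Then there is a $\gamma>0$ such that, along a subsequence, at least $\gamma n$ nodes $s$ have $|[s-1]\setminus A(s)|\geq\gamma n$. Consider such a node and let $\eta\coloneqq c_0\sqrt\gamma/3$. By Lemma~\ref{lem:moments} and Jensen's inequality, the conditional expectation of $|S_{[s-1]}|-|S_{A(s)}|$ given $X_{A(s)}$ is non-negative. On the event $|S_{A(s)}|\leq\eta$, it is at least $c_0\sqrt\gamma-2\eta=\eta$. Lemma~\ref{lem:ball} and Eq.~\eqref{eq:jensen} now give $E(\Lambda_s)\geq2\beta$ for large $n$, where $\beta\coloneqq\delta\eta c_\eta/4$.

Let $K\coloneqq\delta\us^2/\beta$. The event $|S_{[s-1]}|>K$ contributes at most $\delta E(S_{[s-1]}^2)/K\leq\beta$ to $E(\Lambda_s)$. On $[0,1]\times[-K,K]$, the function $\omega$ has a lower bound $\omega_K>0$. So Eq.~\eqref{eq:loss} yields
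\[
\uE_{G_n}(\Psi(S))\leq-\gamma\beta\omega_K+O(n^{-1/2})
\]
along the subsequence, which rules out convergence to $\uE_{\mu_0}(\Psi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The shape of the random order is known~\cite{pittel2001,brightwell2010}, but the argument is short. Let $q\coloneqq c(\log n)/n$ and $\ell_s\coloneqq(s-\lceil nd\rceil)^+$, so that \ref{P2} holds for $\mu_d$. The expected number of paths from $u$ to $s$ is $q(1+q)^{s-u-1}\leq qn^{c(s-u)/n}$. For each $\eta>0$, this tends to zero uniformly over $s-u\leq(d-\eta)n$. So, uniformly in $u$, the expected number of descendants $s$ with $s-u<nd$ is $o(n)$.

Next, expose the nodes $u+1,u+2,\dots$ in turn. When $k$ nodes have been reached, counting $u$, the expected number of failures before the next descendant is at most $(1-q)^k/(1-(1-q)^k)\leq1/(kq)$. So the expected number of non-descendants $s>u$ is at most $(1+\log n)/q=n/c+o(n)$. If there is any node $s$ with $s-u\geq nd$, then $d=1/c$, and the nodes with $s-u<nd$ already account for $n/c-o(n)$ of these non-descendants. Hence $\sum_se_s$ has expectation $o(n^2)$. Every subsequence thus has a further subsequence along which \ref{P1} holds almost surely, and Theorem~\ref{theo:clt} gives convergence in probability.

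For a $\mu_d$-martingale, \ref{M3} allows us to take $\sigma_r^2=d\langle M\rangle_r/dr$ to be $\F_{(r-d)^+}$-measurable. By It\^o's formula,
\[
E(M_1^3)=3\int_0^1E(M_r\sigma_r^2)\,dr=3\int_d^1E(M_{r-d}\,\sigma_r^2)\,dr\leq\frac{3\delta}2\int_0^{1-d}E|M_t|\,dt.
\]
Since $M_t$ is a Brownian motion stopped no later than $\us^2t$, we have $E|M_t|\leq\us\sqrt{2t/\pi}$. This bounds $E(M_1^3)$ by the stated value. If $c\leq2$, then $1-d\leq d$, and equality is attained by taking $\sigma_r=\ls$ when $r>d$ and $M_{r-d}<0$, and $\sigma_r=\us$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:stability}]
(i) Along any subsequence on which $(G_n)$ has a profile $\mu$, the same numberings and integers $\ell_s$ satisfy \ref{P1} and~\ref{P2} for $(G_n')$. Propositions~\ref{prop:profile}, \ref{prop:upper} and~\ref{prop:lower} therefore give $\liminf_n\big(\uE_{G_n'}(\varphi(S))-\uE_{G_n}(\varphi(S))\big)\geq0$. Closeness also implies $\kappa(G_n')\to0$, so the two sequences can be interchanged.

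(ii) For a prime $q$ and $n=4q^k$, identify both $R_1$ and $T_1$ with $\mathbb{F}_q^k$. Obtain $G_n^q$ from $G_n$ by deleting the edge from $a\in R_1$ to $b\in T_1$ whenever $a\cdot b=0$. This deletes at most $n^2/q$ edges. In both graphs, $\sqsubset$ is just the edge relation.

Below, $C$ denotes constants that depend only on $\ls$, and $\cos^+$ is the positive part of the cosine, whose mean over a period is $1/\pi$. A normal density $g$ with variance at least $\ls^2/8$ has $\int|g'|\leq C$. For all $\vartheta$ and $y$, it therefore satisfies
\begin{equation}\label{eq:gauss}
\Big|\int\cos^+(\lambda w+\vartheta)g(w)\,dw-\frac1\pi\Big|\leq\frac C\lambda,\qquad\int|g(w-y)-g(w)|\,dw\leq C|y|,
\end{equation}
where the first bound follows by integration by parts.

\emph{Step 1: removing the signs of the leaves.} For the coin model, Eq.~\eqref{eq:credal} says that each $\epsilon_s$ is fair and independent of $(\tau_s,X_{P(s)\cup N(s)})$. This has the following consequence.
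\begin{itemize}
\item[$(*)$] Suppose that no node of $O\subseteq G$ is an ancestor of another. Then the signs in $O$ are independent and fair. They are jointly independent of the scales in $O$ together with the variables at all nodes outside $O$ that have no ancestor in $O$.
\end{itemize}
Indeed, the joint law of all these variables is invariant under flipping any one sign in $O$.

Let $W_i\coloneqq S_{R_i}$. Let $\phi_i$ be the fraction of nodes in $T_i$ with scale $\us$, and let $\alpha_i\coloneqq e^{-\lambda^2\delta\phi_i/8}\in(0,1]$. We have $\prod_{b\in T_i}\cos(\lambda\tau_b/\sqrt n)=e^{-\lambda^2\ls^2/8}\alpha_i+O(1/n)$. So $(*)$ with $O=T_1\cup T_2$ gives, in either graph,
\begin{equation}\label{eq:Q}
E_p(\cos\lambda S)=e^{-\lambda^2\ls^2/4}Q(p)+O(1/n),\quad Q(p)\coloneqq E_p\big(\alpha_1\alpha_2\cos\lambda(W_1+W_2)\big).
\end{equation}

\emph{Step 2: a lower bound in $G_n$.} Give all roots the scale $\ls$, and let all signs be independent and fair. Give all nodes in $T_1$ one common scale, chosen by a further fair coin. Give all nodes in $T_2$ that same scale if $\cos\lambda(W_1+W_2)>0$, and the other scale if not. Each of the two common scales is, by itself, independent of all the signs. So this mass function belongs to $\K_{G_n}$. It has $Q\geq\frac12E(\cos^+\lambda(W_1+W_2))-e^{-\lambda^2\delta/8}$. The classical central limit theorem and Eq.~\eqref{eq:gauss} give
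\begin{equation}\label{eq:box}
\liminf_n\max_{p\in\K_{G_n}}Q(p)\geq\frac1{2\pi}-\frac C\lambda-e^{-\lambda^2\delta/8}.
\end{equation}

\emph{Step 3: an upper bound in $G_n^q$.} We show that, for every fixed $q$ and $\lambda$,
\begin{equation}\label{eq:bell}
\limsup_{k\to\infty}\max_{p\in\K_{G_n^q}}Q(p)\leq\Big(\frac1\pi+\frac C\lambda\Big)^2.
\end{equation}
Conditioning on the scales of the roots preserves the description of the credal set in Step~1. So we can choose maximisers for which these scales are deterministic. By $(*)$, the root signs are independent and fair. Pass to a subsequence that attains the limit superior and along which the variance of each $W_i$ converges to some $\beta_i\geq\ls^2/4$.

Fix $j\geq1$, and write $\av$ for the average over all $J=(b_1,\dots,b_j)\in T_1^j$. Define $\alpha_J$ like $\alpha_1$, using the fraction of entries of $J$ with scale $\us$. The variance bound for a sample mean gives $|\av\alpha_J-\alpha_1|\leq\lambda^2\delta/\sqrt j$. Let
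\[
O_J\coloneqq\{a\in R_1:a\cdot b_1=\dots=a\cdot b_j=0\},\qquad Y_J\coloneqq S_{O_J},\qquad\eta\coloneqq q^{-j}\leq\tfrac12.
\]
So $O_J$ consists of the nodes in $R_1$ with no child in $J$.

Choose $J$ and $J'$ uniformly, independently of each other and of $X_G$. For $a\neq0$, the event $a\in O_J$ has probability $\eta$. For linearly independent $a$ and $a'$, the corresponding events are independent. The same holds for $O_J\cap O_{J'}$, with $\eta^2$ in place of $\eta$. The fraction of linearly dependent pairs tends to zero, so Chebyshev's inequality gives
\begin{equation}\label{eq:weights}
\frac1n\sum_{a\in O_J}\tau_a^2\to\eta\beta_1,\qquad\frac1n\sum_{a\in O_J\cap O_{J'}}\tau_a^2\to\eta^2\beta_1\qquad\text{in probability.}
\end{equation}
Hence $(W_1,Y_J,Y_{J'})$ converges in law to a centred normal vector $(W,Y,Y')$. Here $W$ has variance $\beta_1$, both $Y$ and $Y'$ have variance $\eta\beta_1$ and covariance $\eta\beta_1$ with $W$, and their mutual covariance is $\eta^2\beta_1$. It follows that $Y$ and $Y'$ are independent and identically distributed given $W$.

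For bounded continuous $f$, let $\bar f(w)\coloneqq E(f(Y)\mid W=w)$, which is also bounded and continuous. Expanding the square as an average over $(J,J')$, we find
\begin{equation}\label{eq:lln}
E\Big(\big(\av f(Y_J)-\bar f(W_1)\big)^2\Big)\to E\Big(\big(f(Y)-\bar f(W)\big)\big(f(Y')-\bar f(W)\big)\Big)=0.
\end{equation}

Let $\chi$ be the density of the sum of two independent uniform variables on $[-\pi/\lambda,\pi/\lambda]$. Under this density, $\lambda y$ is uniform modulo $2\pi$. Let $h$ be $\chi$ divided by the density of $Y$. Then $h$ is continuous, non-negative and compactly supported, and $E(h(Y))=1$. Put
\[
\Gamma\coloneqq\alpha_2e^{\ii\lambda W_2},\qquad H\coloneqq\av\big(\alpha_J\,h(Y_J)\,e^{\ii\lambda(W_1-Y_J)}\big).
\]
For each fixed $J$, $(*)$ with $O=O_J$ shows that $Y_J$ is independent of $\Gamma\alpha_Je^{\ii\lambda(W_1-Y_J)}$. By Eq.~\eqref{eq:weights}, all but a vanishing fraction of the $J$ satisfy $E(h(Y_J))=1+o(1)$ and $E(e^{\ii\lambda Y_J})=\theta+o(1)$, where $\theta\coloneqq e^{-\lambda^2\eta\beta_1/2}\in(0,1)$. Factorising both expectations for each $J$ therefore gives $E(\Gamma e^{\ii\lambda W_1}\av\alpha_J)=\theta E(\Gamma H)+o(1)$, and hence
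\begin{equation}\label{eq:replace}
Q(p)\leq\theta\re E(\Gamma H)+\lambda^2\delta/\sqrt j+o(1).
\end{equation}

The variable $H$ is a function of $X_{R_1\cup T_1}$. By $(*)$ with $O=R_2$, it is independent of $W_2$. Since $0\leq\alpha_2\leq1$,
\begin{equation}\label{eq:product}
\re E(\Gamma H)\leq E\big((\re(He^{\ii\lambda W_2}))^+\big)\leq E|H|\cdot\sup_\vartheta E\big(\cos^+(\lambda W_2+\vartheta)\big).
\end{equation}
By the central limit theorem and Eq.~\eqref{eq:gauss}, the last factor is at most $1/\pi+C/\lambda+o(1)$.

It remains to bound $E|H|$. Since $0\leq\alpha_J\leq1$,
\[
|H|\leq\sup_\vartheta\av\big(h(Y_J)\cos^+(\vartheta-\lambda Y_J)\big).
\]
The functions $y\mapsto h(y)\cos^+(\vartheta-\lambda y)$ form a compact set for the uniform norm. Apply Eq.~\eqref{eq:lln} to finer and finer finite nets of this set. The variable $W-Y$ is independent of $Y$, and has a normal density $g$ with variance $(1-\eta)\beta_1\geq\ls^2/8$. We obtain
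\begin{align*}
\limsup E|H|&\leq E\Big(\sup_\vartheta E\big(h(Y)\cos^+(\vartheta-\lambda Y)\bigm|W\big)\Big)\\
&=\int\sup_\vartheta\int\chi(y)\cos^+(\vartheta-\lambda y)\,g(w-y)\,dy\,dw\leq\frac1\pi+\frac C\lambda.
\end{align*}
For the last inequality, replacing $g(w-y)$ by $g(w)$ gives exactly $1/\pi$, and the error is bounded by Eq.~\eqref{eq:gauss} because $|y|\leq2\pi/\lambda$ on the support of $\chi$. The constant $C$ depends on neither $j$ nor $q$. Substituting in Eqs.~\eqref{eq:replace} and~\eqref{eq:product}, and then letting $j\to\infty$, proves Eq.~\eqref{eq:bell}.

\emph{Step 4: conclusion.} Since $1/\pi^2<1/(2\pi)$, we can fix $\lambda$ so large that the right-hand side of Eq.~\eqref{eq:box} exceeds that of Eq.~\eqref{eq:bell}. Let $Q_0$ lie strictly between the two. For each prime $q$, choose $k$ so large that $Q\leq Q_0$ on $\K_{G_n^q}$, where $n=4q^k$, and let $G_n'\coloneqq G_n^q$. As $q\to\infty$, the number of deleted edges is $o(n^2)$, and Eq.~\eqref{eq:Q} gives the required strict inequality.
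\end{proof}

\end{document}
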